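\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,text={6.0in,9.0in},centering]{geometry}
\allowdisplaybreaks[1]
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\diag}{diag}

\title{On the discrete Helmholtz operator with complex stretched layers: the bounding triangle, the pitchfork, and quadratic stretching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper analyzes the Shortley--Weller discretization of the one-dimensional Laplacian with mesh width $h$ in the interior and $\gamma h$ in an absorbing layer, where $0<\arg\gamma<\pi/2$. Reps, Vanroose and bin Zubair approximated the three ends of its pitchfork-shaped spectrum and conjectured an enclosure by a strip and a triangle. We prove that all eigenvalues lie in the triangle with vertices $0$, $4/h^2$ and $4/(\gamma h)^2$. This holds on every grid if $\arg\gamma\le\pi/4$ and either $|\gamma|=1$ or $\Re\gamma=1$, and for every $\gamma$ once both parts of the grid have enough points. For a fixed layer and $h\to0$ we give asymptotic formulas for all but a bounded number of eigenvalues, locate the others, and prove the conjecture with a sharp position of the branch point. For a quadratically stretched layer we compute the limiting eigenvalue distribution. Its support contains a closed loop, so it is not a pitchfork.
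\end{abstract}

\section{Introduction}
Scattering and break-up problems lead to Helmholtz equations on unbounded domains. A computation has to cut the domain off, and a common way to suppress the resulting reflections is to continue the coordinate into the complex plane in a boundary layer. This is Simon's \emph{exterior complex scaling} (ECS) \cite{S79}. Chew and Weedon \cite{CW94} showed that B\'erenger's perfectly matched layer \cite{B94} can be viewed in the same way. The discretized operator is not normal, and smoothers and preconditioners for it are designed from a picture of its spectrum.

That picture is due to Reps, Vanroose and bin Zubair \cite{RVZ10}. For the one-dimensional Laplacian with a linear ECS layer they bounded the spectrum by a rectangle and derived an equation for the eigenvalues. Their main result, Lemma 3.3, approximates the eigenvalues near the three ends of a \emph{pitchfork}, which consists of a tail and two branches. They conjectured that the spectrum lies in the union of a strip around the tail and a triangle with its apex on the tail. Reps and Vanroose \cite{RV11} later predicted the branch point by a Lambert-$W$ formula, obtained from a truncated Taylor expansion of the eigenvalue equation. An enclosing triangle is stated as Lemma 2.1 of \cite{RVZ12}, where it is the basis of a polynomial smoother. The proof given there refers back to \cite{RVZ10}, where the enclosure is only conjectured, and we know of no other proof. For smoother stretchings \cite[Remark 2]{RVZ10} reports a similar pitchfork in experiments.

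Branching spectra are known in other settings. Zeros of sums of exponentials gather where two dominant terms balance \cite{BKW75}, and we use this principle throughout. Davies and Levitin \cite{DL13} analyzed a different tridiagonal pencil with two constant blocks. Shkalikov \cite{Sh03} found Y-shaped limit spectra for the model Orr--Sommerfeld operator. Blaschke and \v{S}tampach \cite{BS19} treated Jacobi matrices with a linear complex diagonal by means of Lommel polynomials. Shapiro \cite{Sh26} recently obtained the limiting distribution for discrete Schr\"odinger operators with an analytic potential whose imaginary part is monotone, under a condition on its holomorphic extension. His formula involves the smallest of several tunnelling actions, and it is the closest precedent for our Section~\ref{sec:quad}.

The purpose of this paper is to pass from the three ends of the pitchfork to the whole spectrum. Let $\theta\in(0,\pi/2)$ be the ECS angle. For the linear layer we prove the bounding triangle on every grid when $\theta\le\pi/4$, in both normalizations of the complex mesh width used in \cite{RVZ10}. For any other complex mesh width with $0<\theta<\pi/2$ we prove it when the interior and the layer both have enough points (Theorem~\ref{thm:tri}). For a fixed layer and $h\to0$ we then account for every eigenvalue (Theorem~\ref{thm:fork}) and prove the conjecture, with upper and lower bounds for the width of the strip (Theorem~\ref{thm:conj}). For the quadratic layer we show that the limiting distribution lives on a segment and three arcs, which together contain a loop (Theorem~\ref{thm:quad}).

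Section~\ref{sec:ecs} defines the grids. Section~\ref{sec:lin} contains the analysis of the linear layer and Section~\ref{sec:quad} that of the quadratic layer. Section~\ref{sec:concl} lists what remains open.

\section{Exterior complex stretched domains}\label{sec:ecs}
Let $n,m\ge1$ be integers and put $N=n+m$, $h=1/n$ and $\nu=m/n$. Let $\gamma\in\mathbb C\setminus\{0\}$ have argument $\theta\in(0,\pi/2)$, and put $\beta=\gamma-1$. The grid is $z_j=z(jh)$, $0\le j\le N$, where $z(x)=x$ on $[0,1]$. On the layer $[1,1+\nu]$ we take
\[
z(x)=1+\gamma(x-1)\quad\text{(\emph{linear grid})}\qquad\text{or}\qquad z(x)=x+\frac{\beta}{2\nu}(x-1)^2\quad\text{(\emph{quadratic grid})}.
\]
With $h_j=z_j-z_{j-1}$ and $u_0=u_N=0$, the Shortley--Weller Laplacian \cite{SW38} is the matrix of order $N-1$ given by
\begin{equation}\label{eq:sw}
(-L_hu)_j=\frac{2}{h_j+h_{j+1}}\left(\frac{u_j-u_{j-1}}{h_j}-\frac{u_{j+1}-u_j}{h_{j+1}}\right).
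\end{equation}
A constant wave number only shifts the spectrum, so we study $-L_h$. We write its eigenvalues as
\[
\lambda=k^2=4\kappa^2/h^2,\qquad \kappa=kh/2,
\]
and count them with algebraic multiplicity. Roots, arguments and inverse trigonometric functions have their principal values unless we say otherwise. We also put
\[
w(x)=1+\beta x,\qquad \Sigma=\{t/w(\xi):0<t<1,\ 0<\xi<1\}.
\]
The set $\Sigma$ is a curvilinear triangle in the sector $-\theta<\arg\kappa<0$, with corners $0$, $1$ and $1/\gamma$.

The linear grid has mesh width $h_\gamma=\gamma h$ in the layer and ends at $R_z=1+S$, where $S=\nu\gamma$. For $\rho\ge0$ let $\mathfrak T_\rho$ be the open triangle with vertices
\[
\mu_1=(\rho/R_z)^2,\qquad \mu_2=4/h^2,\qquad \mu_3=4/h_\gamma^2 .
\]
The conjecture in \cite{RVZ10} is that, for some $\rho$, the eigenvalues outside $\mathfrak T_\rho$ lie in a strip around the segment $[0,\mu_1]$. Neither $\rho$ nor the width of the strip is specified there.

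\section{Numerical analysis of the discretized operator}\label{sec:lin}
We begin with a bound for both grids, which comes from the usual staggered first order form of \eqref{eq:sw}. Let $D=\diag(d_1,\dots,d_{2N-1})$ with $d_{2j-1}=h_j/h$ and $d_{2j}=(h_j+h_{j+1})/(2h)$. Let $A$ be the matrix of the same order with ones next to the diagonal and zeros elsewhere.

\begin{lem}\label{lem:pencil}
On both grids,
\begin{equation}\label{eq:pencil}
\mathcal P(\kappa):=\det(2\kappa D-A)=2\kappa\,\det D\,\det(4\kappa^2+h^2L_h),
\end{equation}
and every eigenvalue of $-L_h$ equals $4\kappa^2/h^2$ with $\kappa\in\Sigma$. In particular $-2\theta<\arg\lambda<0$.
\end{lem}
\begin{proof}
List the odd indices first. Then $2\kappa D-A$ has diagonal blocks $2\kappa D_o$ and $2\kappa D_e$, of orders $N$ and $N-1$. Its other blocks are $-F$ and $-F^T$, where $(Fv)_j=v_{j-1}+v_j$ with $v_0=v_N=0$. Conjugation by $\diag((-1)^j)$ turns $D_e^{-1}F^TD_o^{-1}F$ into $-h^2L_h$, so a Schur complement gives \eqref{eq:pencil}.

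A null vector of $L_h$ is a multiple of $(z_j)$, and $z_N\ne0$. Hence $\lambda\neq0$. Let $2\kappa Dv=Av$ with $\|v\|=1$. Then $\kappa\,v^*Dv=\frac12v^*Av\in(-1,1)$. All $d_s$ lie on the segment $[1,\gamma]$. The first and last of them differ, and the first and last entries of $v$ are nonzero. So $v^*Dv=w(\xi)$ with $0<\xi<1$, and $\kappa$ or $-\kappa$ lies in $\Sigma$.
\end{proof}

In the rest of this section the grid is linear. For $-\theta<\arg\kappa<0$ put
\begin{gather*}
p=\arcsin\kappa,\qquad q=\arcsin(\gamma\kappa),\qquad P=2np,\qquad Q=2mq,\\
a=e^{-2iP},\qquad b=e^{2iQ},\qquad r=\frac{\cos p-\cos q}{\cos p+\cos q}=\frac{(\gamma^2-1)\kappa^2}{(\cos p+\cos q)^2}.
\end{gather*}
Here $\Re p,\Re q\in(0,\pi/2)$ and $\Im p<0<\Im q$, so $|a|,|b|<1$. The first equation of the next lemma is \cite[Lemma 3.2]{RVZ10}. We include the derivation because we need multiplicities.

\begin{lem}\label{lem:eq}
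In the sector $-\theta<\arg\kappa<0$, each of the following equations has the eigenvalues as its solutions, with the same multiplicities:
\begin{align}
\cos p\cot P+\cos q\cot Q&=0,\label{eq:cot}\\
\sin(P+Q)&=r\sin(P-Q),\label{eq:sin}\\
b-a&=r(1-ab).\label{eq:abr}
\end{align}
\end{lem}
\begin{proof}
Deleting row and column $n$ of $-h^2L_h-4\kappa^2$ leaves two Toeplitz blocks, which are invertible in the sector. The vector with $u_j=\sin(2jp)/\sin P$ for $j\le n$ and $u_{N-j}=\sin(2jq)/\sin Q$ for $j\le m$ is annihilated by all rows except row $n$. The value of that row is the Schur complement
\[
\frac{2}{1+\gamma}\Big(1-u_{n-1}+\frac{1-u_{n+1}}{\gamma}\Big)-4\kappa^2=\frac{4\kappa}{1+\gamma}(\cos p\cot P+\cos q\cot Q).
\]
Multiplication of \eqref{eq:cot} by $2\sin P\sin Q/(\cos p+\cos q)$ gives \eqref{eq:sin}. A further factor $2ie^{i(Q-P)}$ gives \eqref{eq:abr}.
\end{proof}

The two parts of the grid can be exchanged. Read the grid from right to left, divide by $S$ and take complex conjugates. The result is the linear grid with parameters $(m,n,1/\bar\gamma)$. This \emph{reflection} preserves $\theta$ and replaces $k,P,Q,a,b,r$ by $\overline{Sk},\bar Q,\bar P,\bar b,\bar a,-\bar r$.

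\subsection{The bounding triangle}
Put $\phi_1=\arg(4-h^2\lambda)$ and $\phi_2=-\arg(4-h_\gamma^2\lambda)$. These angles lie in $(0,\pi)$, and they are the angles at $\mu_2$ and $\mu_3$ between the directions to $0$ and to $\lambda$. Let $\phi_1^*,\phi_2^*$ be the angles of $\mathfrak T_0$ at the same vertices, so that $\phi_1^*+\phi_2^*=\pi-2\theta$. A point of the sector $-2\theta<\arg\lambda<0$ lies outside $\mathfrak T_0$ exactly when $\phi_j\ge\phi_j^*$ for both $j$.

\begin{thm}\label{thm:tri}
Consider the linear grid with $0<\theta<\pi/2$.
\begin{enumerate}
\item[(i)] For all $n,m\ge1$, every eigenvalue satisfies $\min(\phi_1,\phi_2)<\pi/4$.
\item[(ii)] If $\theta\le\pi/4$, and $\gamma=e^{i\theta}$ or $\gamma=1+i\tan\theta$, then $\sigma(-L_h)\subset\mathfrak T_0$ for all $n,m\ge1$.
\item[(iii)] For every $\gamma$ there is an $n_0(\gamma)$ such that $\sigma(-L_h)\subset\mathfrak T_0$ whenever $n,m\ge n_0(\gamma)$.
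\end{enumerate}
\end{thm}
\begin{proof}
Write $p=\frac\pi2-Y_1-iX_1$ and $q=\frac\pi2-Y_2+iX_2$, and let $n_1=n$, $n_2=m$. From $\cos p=\sin(Y_1+iX_1)$, $\kappa=\cos(Y_1+iX_1)$ and the analogous formulas for $q$ we get
\begin{equation}\label{eq:tau}
\tau_j:=\tan\frac{\phi_j}2=\frac{\tanh X_j}{\tan Y_j},\qquad \psi_j:=\tanh X_j\tan Y_j=\begin{cases}\tan|\arg\kappa|,&j=1,\\ \tan\arg(\gamma\kappa),&j=2.\end{cases}
\end{equation}
In particular $\max(\psi_1,\psi_2)\ge\tan(\theta/2)$. Moreover
\begin{equation}\label{eq:ratio}
\frac{X_j}{Y_j}=\frac{\artanh\sqrt{\psi_j\tau_j}}{\arctan\sqrt{\psi_j/\tau_j}}\ge\tau_j .
\end{equation}
This quotient increases with $\tau_j$. It also increases with $\psi_j$, because $\artanh$ is convex and $\arctan$ is concave.

Define $e_j\in(-\pi/2,\pi/2)$ by $\tan e_j=-\sin(4n_jY_j)/\sinh(4n_jX_j)$. Since $\cot(x+iy)$ is a positive multiple of $\sin2x-i\sinh2y$, the two terms of \eqref{eq:cot} have arguments $\frac\pi2+\frac{\phi_1}2-e_1$ and $-(\frac\pi2+\frac{\phi_2}2-e_2)$. At an eigenvalue these differ by $\pi$ modulo $2\pi$. As $\frac12(\phi_1+\phi_2)-e_1-e_2\in(-\pi,2\pi)$, this means
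\begin{equation}\label{eq:angle}
e_1+e_2=\tfrac12(\phi_1+\phi_2).
\end{equation}

Next we show, for $0<\tau\le3/4$, that
\begin{equation}\label{eq:E}
X_j/Y_j\ge\tau\quad\Longrightarrow\quad e_j\le E(\tau):=\arctan\frac{0.88}{\sinh4\tau}.
\end{equation}
If $e_j>0$, then $T=4n_jY_j>\pi$ and $\tan e_j\le-\sin T/\sinh(\tau T)$. On $(\pi,4]$ the right side increases with $T$, since its logarithmic derivative is at least $\cot4-\frac34\coth\frac{3\pi}4>0$. For $T\ge4$ we use that $-\sin T\le0.22\,T$ and that $T/\sinh(\tau T)$ decreases. This proves \eqref{eq:E}. We need the values
\[
E(0.236)<39^\circ,\quad E(0.31)<30^\circ,\quad E(0.41)<20^\circ,\quad E(0.61)<9^\circ,\quad E(0.74)<6^\circ .
\]

(i) If both $\phi_j\ge45^\circ$, then both $\tau_j>0.41$. So $e_1+e_2<40^\circ$, which contradicts \eqref{eq:angle}.

(ii) For $\gamma=e^{i\theta}$ we have $\phi_j^*=\pi/2-\theta\ge\pi/4$, and (i) applies. For $\gamma=1+i\varepsilon$ we have
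\[
\phi_1^*=\tfrac\pi2+\arctan\tfrac\varepsilon2-2\arctan\varepsilon,\qquad \phi_2^*=\tfrac\pi2-\arctan\tfrac\varepsilon2 .
\]
Both decrease with $\varepsilon$. For $\theta\le\pi/6$ both exceed $46^\circ$, and (i) applies again. Let $\pi/6<\theta\le\pi/4$ and suppose that an eigenvalue lies outside $\mathfrak T_0$. The values at $\varepsilon=1$ give $\tau_1\ge\sqrt5-2>0.236$ and $\tau_2\ge(\sqrt5-1)/2>0.618$. One of the $\psi_j$ exceeds $\tan(\pi/12)>0.267$.

If $\psi_1$ does, then \eqref{eq:ratio} gives $X_1/Y_1>0.31$, so $e_1+e_2<30^\circ+9^\circ$. If $\psi_2$ does, then $X_2/Y_2>0.74$, so $e_1+e_2<39^\circ+6^\circ$. Both contradict \eqref{eq:angle}, whose right side is at least $90^\circ-\theta\ge45^\circ$.

(iii) Suppose that an eigenvalue lies outside $\mathfrak T_0$, and let $c$ denote positive constants that depend only on $\gamma$. Then $\tau_1,\tau_2\ge c$ and $e_1+e_2\ge\pi/2-\theta$. By reflection we may assume $\psi_2\ge\tan(\theta/2)$. Then $\tanh^2X_2=\psi_2\tau_2\ge c$, so $e_2\to0$ as $m\to\infty$. For large $m$ it follows that $e_1>0$, and hence $4nX_1\ge4nY_1\tau_1>\pi\tau_1$.

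Both $|\tan z|$ and $|\cot z|$ are at least $\tanh|\Im z|$. So \eqref{eq:cot} gives
\[
|\cos p|=|\cos q\cot Q\tan P|\ge\sinh X_2\,\tanh(2mX_2)\tanh(2nX_1)\ge c .
\]
Therefore $\sinh X_1\ge\Im\cos p=|\cos p|\sin(\phi_1/2)\ge c$, and $e_1\to0$ as $n\to\infty$. This contradicts $e_1+e_2\ge\pi/2-\theta$.
\end{proof}

\begin{rem}[Small grids and higher dimensions]
Some restriction is necessary. For $n=m=1$ the only eigenvalue is $2/\gamma$, which lies outside the closed triangle if $\gamma=e^{i\theta}$ and $\theta>\pi/3$. Whenever the enclosure holds, the Kronecker sum of $d$ copies of $-L_h$ has its spectrum in $d\,\mathfrak T_0$, by convexity. A grid with mesh widths $he^{i\theta_1}$ and $he^{i\theta_2}$ is a rotated linear grid. So (ii) proves \cite[Lemma 2.1]{RVZ12} for such grids on every multigrid level, provided $0<\theta_2-\theta_1\le\pi/4$.
\end{rem}

\subsection{The pitchfork}
From now on $\gamma$ and the rational number $\nu$ are fixed, and $n\to\infty$ with $m=\nu n$. Constants $c,C>0$ and implied constants depend only on $\gamma$ and $\nu$, unless we say otherwise. Put $\omega=\Im R_z/|R_z|^2$, and define $\rho_b>0$, $k_b$ and $H$ by
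\begin{equation}\label{eq:rhob}
\rho_be^{\omega\rho_b}=\frac{4n|R_z|}{|\gamma^2-1|^{1/2}},\qquad k_b=\frac{\rho_b}{R_z},\qquad H=\omega\rho_b .
\end{equation}
Then $H=-\Im k_b=\Im(Sk_b)=\log n-\log\log n+O(1)$. Reflection preserves $\omega$ and $\rho_b$. The branch point predicted in \cite[Proposition 5.1]{RV11} has $|\gamma-1|$ in place of $|\gamma^2-1|$, which changes $\rho_b$ by $O(1)$.

\begin{thm}\label{thm:fork}
Consider the linear grid with $\gamma$ and $\nu$ fixed. If $K$ is large enough and $n\ge n_0(K)$, then the spectrum of $-L_h$ consists of the following four disjoint groups. The eigenvalues in the first three are simple.
\begin{enumerate}
\item[(a)] The tail: for each integer $1\le l\le\rho_b/\pi-K$, an eigenvalue
\[
\lambda=(l\pi/R_z)^2+O\big(l^3h^2e^{2\pi\omega l}\big).
\]
\item[(b)] The interior branch: for each integer $\Re k_b/\pi+K\le l\le n-1$, with $p_l=l\pi/(2n)$, an eigenvalue
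\[
\lambda=\frac4{h^2}\sin^2\Big(p_l+\frac{\delta_l}{2n}\Big),\qquad \delta_l=-i\artanh\Big(\frac{\cos p_l}{\sqrt{1-\gamma^2\sin^2p_l}}\Big)\big(1+O(l^{-1})\big).
\]
\item[(c)] The layer branch: for each integer $\Re(Sk_b)/\pi+K\le l\le m-1$, with $q_l=l\pi/(2m)$, an eigenvalue
\[
\lambda=\frac4{h_\gamma^2}\sin^2\Big(q_l+\frac{\delta_l'}{2m}\Big),\qquad \delta'_l=i\artanh\Big(\frac{\cos q_l}{\sqrt{1-\gamma^{-2}\sin^2q_l}}\Big)\big(1+O(l^{-1})\big).
\]
\item[(d)] The junction: $3K+O(1)$ eigenvalues with $|\sqrt\lambda-k_b|\le C_K$, where $C_K$ does not depend on $n$.
\end{enumerate}
\end{thm}
\begin{proof}
On $\overline\Sigma$ we have $|p|\asymp|q|\asymp|\kappa|$. The sum $\cos p+\cos q$ does not vanish there, so $|r|\asymp|\kappa|^2$. Also $|\Im p|+\Im q\ge c(|\Im\kappa|+\Im(\gamma\kappa))\ge c|\kappa|$, and hence $|ab|\le e^{-c|k|}$. For complex $k$ with $|k|\le\log^3n$, Taylor's formula and \eqref{eq:rhob} give
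\begin{equation}\label{eq:small}
P=k+O(h^2|k|^3),\qquad Q=Sk+O(h^2|k|^3),\qquad |r|=e^{-2H}|k/k_b|^2(1+o(1)).
\end{equation}

\emph{Step 1: localization.} We show that there is a constant $C_0\ge1$ such that every eigenvalue satisfies one of the conditions
\begin{itemize}
\item[(T)] $R_zk$ is within distance $C_0$ of $[0,\rho_b]$;
\item[(I)] $\Im P\ge-H-2$ and $|P-k_b|\le2\Re(P-k_b)+C_0$;
\item[(II)] condition (I) for the reflected grid.
\end{itemize}
For bounded $k$, (T) holds. So we may assume $|ab|\le1/2$. Then \eqref{eq:abr} shows that the largest of $|a|,|b|,|r|$ is at most four times the second largest.

If $|k|>\log^3n$, then $|r|\ge e^{-2H}$, so $|a|$ or $|b|$ is at least $e^{-2H}/4$. In the first case $-H-1\le\Im P<0$ and $\Re P\ge c\log^3n$, which gives (I). The second case gives (II).

If $|k|\le\log^3n$, put
\[
\zeta=k-k_b,\qquad u=\Im\zeta,\qquad v=-\Im(S\zeta),\qquad y=\log|k/k_b| .
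\]
By \eqref{eq:small}, the numbers $\frac12\log|a|$, $\frac12\log|b|$, $\frac12\log|r|$ equal $u-H$, $v-H$, $y-H$ up to $o(1)$. So the two largest of $u,v,y$ differ by at most $1$. We have
\begin{equation}\label{eq:zeta}
\zeta=-\big(v/|S|+ue^{-i\theta}\big)/\sin\theta .
\end{equation}
Thus $u,v\le0$ means that $\zeta$ lies in the closed sector $-\theta\le\arg\zeta\le0$. This sector is acute and contains $k_b$ and $k$. Hence $u,v\le0$ implies $y\ge0$, and likewise $u,v\ge0$ implies $y\le0$. It follows that the smallest of $u,v,y$ is at most $0$ and that the other two are at least $-1$.

Suppose that $y$ is the smallest. Then $|\Im(R_zk)|=|u-v|\le1$. Also $\Re(R_zk)>0$, and \eqref{eq:zeta} with $u,v\ge-1$ gives $\Re(R_z\zeta)\le C$. So (T) holds.

Suppose that $v$ is the smallest. Then $v\le0$ and $-1\le u\le y+1\le|\zeta|/|k_b|+1$. By \eqref{eq:zeta}, $\Re\zeta\ge-|u|\cot\theta$. So for large $n$,
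\[
|\zeta|\le\Re\zeta+(2\cot\theta+1)|u|\le\Re\zeta+\tfrac12|\zeta|+C,
\]
and (I) holds. If $u$ is the smallest, reflection gives (II).

\emph{Step 2: the tail.} Let $l_0=\lfloor\rho_b/\pi-K\rfloor$. Consider $Z=R_zk$ in the rectangle $-\pi/2\le\Re Z\le(l_0+\frac12)\pi$, $|\Im Z|\le C_0$. There $\Im(P-Q)=-2\omega\Re Z+O(1)$, so \eqref{eq:small} gives
\[
\sin(P+Q)-r\sin(P-Q)=\sin Z+O\big(h^2|Z|^2e^{2\omega|Z|}\big).
\]
By \eqref{eq:rhob} the error is $O(e^{-2\pi\omega K})$. For large $K$, Rouch\'e's theorem gives one simple zero $Z=l\pi+O(h^2l^2e^{2\pi\omega l})$ for each $0\le l\le l_0$, and no other zero in the rectangle. The zero with $l=0$ is $k=0$. The others lie in the open sector and form group (a).

\emph{Step 3: the branches.} Take $p$ as the variable. On a fixed rectangle around $[0,\pi/2]$, the functions $q=\arcsin(\gamma\sin p)$ and $r/p^2$ are holomorphic, and the latter has no zeros. Also $r(\pi/2)=-1$. For $\Re p>0$ let $\Lambda(p)=\log(-r)$ be the branch with $\Lambda(\pi/2)=0$. It equals $2\log p$ plus a function that is bounded together with its derivative.

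For $0<p<\pi/2$ the quotient $\cos p/\cos q$ lies in the open first quadrant, and $\Lambda=-2\artanh(\cos p/\cos q)$. So $\Re\Lambda<0$ there. Since $\Lambda'(\pi/2)=2/\sqrt{1-\gamma^2}$ has positive real part, we obtain
\begin{equation}\label{eq:Lam}
-\Re\Lambda(p)\asymp|\Lambda(p)|\asymp\log\frac{\pi}{2p},\qquad 0<p<\frac\pi2 .
\end{equation}

Consider the rectangle
\[
\mathcal D=\{P:\ \Re k_b+K\le\Re P\le n\pi+C_1,\ -H-C_1\le\Im P\le1\}.
\]
On $\mathcal D$ we have $ce^{-2H}\le|r|\le1+o(1)$ and $|\Im\Lambda|\le C$, with constants independent of $K$ and $C_1$. Fix $C_1\ge2$ so large that $|\Im\Lambda|/2\le C_1-1$ and $\Re\Lambda/2\ge-H-C_1+1$ on $\mathcal D$.

Put $t=\Re(P-k_b)$. Within distance $1$ of $\mathcal D$ we claim that $\Im Q\ge H+ct-C$. For $\Re P\le\log^2n$ this follows from $Q=SP+o(1)$ and $\Im P\ge-H-C_1-1$. For larger $\Re P$ we use that $\Im q\ge cp$ for real $p\ge0$ and that $dQ/dP$ is bounded. This gives $\Im Q\ge c\,\Re P-C\log n$, which proves the claim. Consequently
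\[
|b/r|+|br|\le Ce^{-ct}.
\]
Equation \eqref{eq:abr} reads $a=-r(1-b/r)/(1-br)$. So its solutions in $\mathcal D$ are the solutions of
\begin{equation}\label{eq:fix}
P=l\pi+\Psi(P),\quad l\in\mathbb Z,\qquad\text{where}\quad \Psi=\frac i2\Big(\Lambda\Big(\frac P{2n}\Big)+\eta\Big),\quad \eta=\log\frac{1-b/r}{1-br}.
\end{equation}
By Cauchy's estimate, $\eta$ and $d\eta/dP$ are $O(e^{-ct})$ on $\mathcal D$. For large $K$ and $n$ we therefore have $|b|\le|r|/2$, $|\eta|\le1/2$ and $|\Psi'|\le1/4$ on $\mathcal D$.

If $\Re k_b/\pi+K\le l\le n-1$, the map $P\mapsto l\pi+\Psi(P)$ is a contraction of $\mathcal D$ into itself. So \eqref{eq:fix} has exactly one solution $P=l\pi+\delta_l$, and it is simple. Since $\Psi(n\pi)=0$, any solution of \eqref{eq:fix} in $\mathcal D$ satisfies
\begin{equation}\label{eq:top}
|P-l\pi|\le\tfrac\pi3|l-n| .
\end{equation}
Thus $\Re P<n\pi$ exactly when $l<n$.

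With $t_l=l\pi-\Re k_b$, equation \eqref{eq:fix} gives
\[
\delta_l=\tfrac i2\Lambda(p_l)+O\big(|\delta_l|/l+e^{-ct_l}\big).
\]
Here $e^{-ct_l}\le Cl^{-1}\log(n/l)$. Indeed, if $l\pi\le2\Re k_b$, then $l^{-1}\log(n/l)\ge c$. Otherwise $t_l>l\pi/2$ and $\log(n/l)\ge1/(2l)$. By \eqref{eq:Lam} we get the formula in (b), and also
\begin{equation}\label{eq:imd}
-\Im\delta_l\asymp\log(n/l).
\end{equation}
So $0<\Re p<\pi/2$ and $\Im p<0<\Im q$. The solution therefore lies in the sector and is an eigenvalue. Reflection gives (c).

\emph{Step 4: counting.} Group (a) has $\Re P<\Re k_b$ and group (b) has $\Re P>\Re k_b$. By reflection, (a) is also disjoint from (c). On (b) we have $|a|=|re^\eta|>|r|/2$, while $|a|\le|r|/2$ on (c). So the three groups are disjoint. Since $\Re k_b+\Re(Sk_b)=\rho_b$, they contain $N-3K+O(1)$ eigenvalues.

A remaining eigenvalue of type (T) lies beyond the rectangle of Step 2, so $|k-k_b|\le C_K$. One of type (I) either lies to the left of $\mathcal D$, or solves \eqref{eq:fix} with $l<\Re k_b/\pi+K$. In both cases $\Re(P-k_b)\le C_K$, and (I) gives $|k-k_b|\le C_K$ with a larger constant. Type (II) follows by reflection.
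\end{proof}

The three approximations of \cite[Lemma 3.3]{RVZ10} correspond to bounded $l$, $n-l$ and $m-l$. We now turn to the conjecture. Let $\varepsilon(\rho)$ be the largest distance from the segment $[0,\mu_1]$ to an eigenvalue outside $\mathfrak T_\rho$, or $0$ if there is no such eigenvalue. This is the half-width of the thinnest admissible strip.

\begin{thm}\label{thm:conj}
Consider the linear grid with $\gamma$ and $\nu$ fixed. There is a constant $K'$ such that, for large $n$,
\begin{align*}
\varepsilon(\rho)&=O\big(\rho^3h^2e^{2\omega\rho}\big)=O\big(\rho\,e^{-2\omega(\rho_b-\rho)}\big)&&\text{if }0\le\rho\le\rho_b-K',\\
\varepsilon(\rho)&\ge c\,\rho\,(\rho-\rho_b)&&\text{if }\rho_b+K'\le\rho\le2\rho_b .
\end{align*}
\end{thm}
\begin{proof}
Fix a large $K$ in Theorem~\ref{thm:fork}; constants may now depend on it. By Theorem~\ref{thm:tri}(iii), an eigenvalue lies in $\mathfrak T_\rho$ exactly when $\tau_j(\lambda)>\tau_j(\mu_1)$ for $j=1,2$. For $|k|\le\log^3n$ we have
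\begin{equation}\label{eq:tausmall}
\tau_1=\tfrac14h^2\,\Re k\,|\Im k|\,\big(1+O(h^2|k|^2)\big).
\end{equation}

Let $\rho\le\rho_b-K'$. We first show that groups (b), (c) and (d) lie in $\mathfrak T_\rho$. By reflection it is enough to compare the values of $\tau_1$, and $\tau_1(\mu_1)=O(h^2\log^2n)$.

Let $|k|>\log^3n$. On (b), formulas \eqref{eq:tau}, \eqref{eq:top} and \eqref{eq:imd} give
\[
\tau_1\ge c\,\frac{\log(n/l)}{n}\,\frac l{n-l}\ge c\,lh^2\ge c\,h^2\log^3n .
\]
On (c) we have $\Im(\gamma\kappa)=O(h\log n)=o(|\kappa|)$. So $\arg\kappa=-\theta+o(1)$ and $\tau_1\ge c|\kappa|^2\ge ch^2\log^6n$. In both cases $\tau_1>\tau_1(\mu_1)$.

Let $|k|\le\log^3n$. In all three groups $|a|,|b|\le C|r|$, so $u,v\le y+C$ in the notation of Step 1. This says that $k-(1-\frac{y+C}H)k_b$ lies in the closed sector. Hence both $\Re k/\Re k_b$ and $\Im k/\Im k_b$ are at least $1-(y+C)/H$. If $y\le1$, both exceed $\rho/\rho_b+1/H$ when $K'$ is large. If $y>1$, one of them exceeds $e$, and the other is at least $1-o(1)$ because $y=O(\log\log n)$. In both cases \eqref{eq:tausmall} gives $\tau_1>\tau_1(\mu_1)$.

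For a tail eigenvalue with $l\pi\le\rho$, the required bound is the error term in (a). If $l\pi>\rho$, the disk with center $(l\pi/R_z)^2$ and radius $c(l^2\pi^2-\rho^2)$ lies in $\mathfrak T_\rho$. This is because the sides at $\mu_1$ have directions tending to those of $1$ and $\gamma^{-2}$, and the direction of $R_z^{-2}$ is strictly between them. If the eigenvalue is outside $\mathfrak T_\rho$, then
\[
l^2\pi^2-\rho^2\le Cl^3h^2e^{2\pi\omega l}\le Cl\,e^{-2\pi\omega K},
\]
with constants independent of $K$. For large $K$ this gives $l\pi\le\rho+1\le2\rho$. The distance to $[0,\mu_1]$ is then $O(\rho^3h^2e^{2\omega\rho})$. The second form of the bound follows from \eqref{eq:rhob}.

Now let $\rho=\rho_b+t$ with $K'\le t\le\rho_b$. Take the eigenvalue in (b) with $l=\lfloor\Re(\rho/R_z)/\pi\rfloor$. Since $l\asymp\log n$, we have $\delta_l=-iH+O(1)$, so
\[
k=\rho/R_z+i\omega t+O(1).
\]
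For large $K'$, \eqref{eq:tausmall} gives $\tau_1(\lambda)<\tau_1(\mu_1)$, so $\lambda\notin\mathfrak T_\rho$. The distance from $\lambda$ to the line through $0$ and $\mu_1$ is $2|\Re(R_zk)\,\Im(R_zk)|/|R_z|^2\ge c\rho t$.
\end{proof}

\begin{rem}[The branch point]
The continuous eigenvalues $(l\pi/R_z)^2$ near $\mu_1$ are a distance of order $\rho$ apart. If the apex is placed before $\rho_b$, the conjecture holds with a strip that is thinner than this spacing by a factor exponential in $\rho_b-\rho$. If the apex is placed beyond $\rho_b$, no such strip exists. So the threshold $\rho_b$ is exact up to an additive constant, which confirms the prediction of \cite{RV11} to that accuracy.
\end{rem}

\section{Analysis of the quadratic layer}\label{sec:quad}
For the linear grid, Theorem~\ref{thm:fork} shows that the numbers $\kappa$ accumulate on the segments $[0,1]$ and $[0,1/\gamma]$. We now take the quadratic grid and put $M=2m$. Then
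\begin{equation}\label{eq:dquad}
d_s=1\ \ (s<2n),\qquad d_{2n}=1+\frac\beta{2M},\qquad d_{2n+s}=w(s/M)\ \ (0<s<M).
\end{equation}
Define
\[
G(\zeta)=\zeta\arccos\zeta-\sqrt{1-\zeta^2},\qquad V_0(\kappa)=\Im\frac{G(\kappa)}{\beta\kappa},\qquad V_1(\kappa)=\Im\frac{G(\gamma\kappa)}{\beta\kappa},
\]
and the following subsets of $\Sigma$:
\[
\mathcal Y_0=\{V_0=0\ge V_1\},\qquad \mathcal Y_1=\{V_1=0\ge V_0\},\qquad \mathcal Y_2=\{V_0=V_1\ge0\}.
\]
Let $\mathcal Y$ be the closure of their union. We also need the Green function of $[-1,1]$,
\begin{equation}\label{eq:g}
g(\zeta)=|\Im\arccos\zeta|=\frac1\pi\int_0^\pi\log|2(\zeta-\cos\vartheta)|\,d\vartheta .
\end{equation}

For $\kappa=t/w(\xi)\in\Sigma$, the imaginary part of $\kappa w(x)$ has the sign of $x-\xi$. With $y_0=\Im(-1/\beta)>0$ we put
\[
I_0=\int_0^\xi g(\kappa w(x))\,dx,\qquad I_1=\int_\xi^1g(\kappa w(x))\,dx,\qquad I_2=y_0\Big(\frac{\sqrt{1-t^2}}t-\arccos t\Big).
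\]
Since $G'=\arccos$ and $\Im(1/(\beta\kappa))=-y_0/t$, integration gives
\begin{equation}\label{eq:IV}
V_0=I_2-I_0,\qquad V_1=I_2-I_1 .
\end{equation}
So $\mathcal Y\cap\Sigma$ is the set where $\min_jI_j$ is attained at least twice. Let $U$ be the even function that equals $\int_0^1g(\kappa w(x))\,dx$ outside $\Sigma\cup(-\Sigma)$ and is given on $\Sigma$ by
\begin{equation}\label{eq:U}
U=I_0+I_1-2\min_jI_j=\max(V_0-V_1,\ V_1-V_0,\ -V_0-V_1).
\end{equation}

\begin{lem}\label{lem:tree}
The sets $\mathcal Y_0,\mathcal Y_1,\mathcal Y_2$ are analytic arcs. They start at a common point $\kappa_*\in\Sigma$, are otherwise disjoint, and tend to $1$, $1/\gamma$ and $0$, respectively. The function $U$ is continuous on $\mathbb C$ and harmonic outside the tree $\mathcal Y\cup(-\mathcal Y)$.
\end{lem}
\begin{proof}
The functions $V_0$ and $V_1$ are imaginary parts of holomorphic functions with derivatives
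\begin{equation}\label{eq:grad}
\frac{\sqrt{1-\kappa^2}}{\beta\kappa^2}\qquad\text{and}\qquad\frac{\sqrt{1-\gamma^2\kappa^2}}{\beta\kappa^2}.
\end{equation}
On $\Sigma$ the first root lies in the open first quadrant and the second in the open fourth quadrant. Their quotient is not real, so $(V_0,V_1)$ is a local diffeomorphism.

For fixed $\xi$, the function $I_0$ is nondecreasing in $t$, while $I_2$ decreases strictly from $\infty$ to $0$. So $\{V_0=0\}$ is the graph of a function $t_0(\xi)$, continuous on $[0,1]$, with $t_0(0)=1$. Along this graph $V_1=I_0-I_1$ is locally injective, hence strictly monotone. It is negative at $\xi=0$ and positive at $\xi=1$. So $V_0$ and $V_1$ have exactly one common zero $\kappa_*$, and $\mathcal Y_0$ is an arc from $\kappa_*$ to $1$. The same argument applies to $\mathcal Y_1$.

The map $V_0:\mathcal Y_2\to[0,\infty)$ is a local homeomorphism. It is also proper. Indeed, $\min_jI_j\to0$ at $\partial\Sigma$. So a sequence in $\mathcal Y_2$ that approaches $\partial\Sigma$ has $I_0+I_1\to0$, which forces $\kappa\to0$ and $V_0\to\infty$. The map is therefore a covering, and there is one point over $0$. Hence $\mathcal Y_2$ is an arc from $\kappa_*$ to $0$.

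Continuity of $U$ follows from $\min_jI_j\to0$ at $\partial\Sigma$. Harmonicity is clear except on the three open sides $\xi=0$, $\xi=1$ and $t=1$ of $\Sigma$ and their negatives. Just inside these sides the smallest $I_j$ is $I_0$, $I_1$ and $I_2$, respectively. So $U$ equals $V_0-V_1$, $V_1-V_0$ and $-V_0-V_1$ there. Integrating $g(\kappa w(x))$ gives the same three expressions just outside. For the third side this uses $G(t+i0)=-G(t-i0)$ for $t>1$.
\end{proof}

Next we bound the transfer matrix of the layer,
\[
\Pi=T_{M-1}\cdots T_1,\qquad T_s=\begin{pmatrix}2\kappa w_s&-1\\1&0\end{pmatrix},\qquad w_s=w(s/M).
\]
For fixed $\kappa$ this belongs to a discrete Schr\"odinger operator with an affine potential. The rate \eqref{eq:U} is the corresponding case of Shapiro's formula \cite[(1.3)]{Sh26}; see also \cite{BS19}. In our problem the potential varies with the spectral parameter and we need all entries of $\Pi$, so we give a direct proof. What is new in this section is the shape of $\mathcal Y$ and the coupling to the interior.

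\begin{lem}\label{lem:transfer}
For every $\kappa\in\mathbb C$ we have $\limsup_{M\to\infty}M^{-1}\log\|\Pi\|\le U(\kappa)$.
\end{lem}
\begin{proof}
The product of the $T_s$ over $x\le s/M\le x'$ has determinant $1$. This product and its inverse have norm at most
\begin{equation}\label{eq:crude}
\exp\Big(M\int_x^{x'}g(\kappa w)+o(M)\Big).
\end{equation}
To see this, cut the product into blocks of a fixed length $j$. Each block differs by $o(1)$ from the $j$th power of one of its factors, and that power has norm at most $Cje^{jg}$. Now let $j\to\infty$. This proves the lemma outside $\Sigma\cup(-\Sigma)$. Since $\|\Pi\|$ is even in $\kappa$, it remains to treat $\kappa=t/w(\xi)\in\Sigma$.

Put $s_*=\lfloor\xi M\rfloor$, $\alpha_s=s+M/\beta$, $\alpha=\alpha_{s_*}$ and $Z=M/(\beta\kappa)$. Then $2\kappa w_s=2\alpha_s/Z$ for all $s\in\mathbb Z$, and $\alpha_s$ is not real. The recurrence $f_{s+1}+f_{s-1}=2\kappa w_sf_s$ has the Bessel function solutions
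\[
f_s^+=\Gamma(1+\alpha)(Z/2)^{-\alpha}J_{\alpha_s}(Z),\qquad f_s^-=(-1)^{s-s_*}\Gamma(1-\alpha)(Z/2)^{\alpha}J_{-\alpha_s}(Z).
\]
Write $\mathbf f^\pm_s=(f^\pm_s,f^\pm_{s-1})^T$. The identity $J_\alpha J_{1-\alpha}+J_{-\alpha}J_{\alpha-1}=2\sin(\pi\alpha)/(\pi Z)$, see \cite[Chapter III]{W44}, gives
\begin{equation}\label{eq:cas}
|\det(\mathbf f^+_{s_*},\mathbf f^-_{s_*})|=|2\alpha/Z|=O(1).
\end{equation}
The power series of the Bessel functions give, for fixed $M$,
\begin{equation}\label{eq:norm}
f_s^+\prod_{j=s_*+1}^s2\kappa w_j\to1\quad(s\to\infty),\qquad f_s^-\prod_{j=s}^{s_*-1}2\kappa w_j\to1\quad(s\to-\infty).
\end{equation}

We determine the size of $\mathbf f^+$. The ratios $\varrho_s=f_s^+/f_{s-1}^+$ satisfy $\varrho_s=1/(2\kappa w_s-\varrho_{s+1})$ and tend to $0$. For $x>\xi$ let $\varrho(x)$ be the root of $\varrho+1/\varrho=2\kappa w(x)$ with modulus $e^{-g(\kappa w(x))}<1$. Choose $X>\xi$ with $|\kappa w|\ge2$ on $[X,\infty)$. For $s/M\ge X$, downward induction gives $|\varrho_s|\le1/2$. Hence $2\kappa w_s\varrho_s=1+\varrho_s\varrho_{s+1}=1+O((M/s)^2)$, uniformly in $M$. Moreover
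\[
\varrho_s-\varrho(s/M)=\varrho_s\,\varrho(s/M)\big(\varrho_{s+1}-\varrho(s/M)\big).
\]
This recursion contracts by a factor $1/4$ for $s/M\ge X$. On $[\xi+\epsilon,X]$, for fixed $\epsilon>0$, it contracts as long as the difference stays small. Downward induction therefore gives $\varrho_s=\varrho(s/M)+O(1/M)$ for $s/M\ge\xi+\epsilon$.

Summing $\log|2\kappa w_j\varrho_j|$ over $j>s$ and using \eqref{eq:norm}, we obtain for $x>\xi$
\[
\frac1M\log\|\mathbf f^+_{\lfloor xM\rfloor}\|\to\Theta_+-\int_\xi^xg(\kappa w),\qquad \Theta_+=\int_\xi^\infty\big(g(\kappa w)-\log|2\kappa w|\big).
\]
By \eqref{eq:crude} on $[\xi,\xi+\epsilon]$, the limit also holds at $x=\xi$. In the same way $M^{-1}\log\|\mathbf f^-_{\lfloor xM\rfloor}\|\to\Theta_--\int_x^\xi g(\kappa w)$ for $x\le\xi$, where $\Theta_-$ is the integral over $(-\infty,\xi)$.

To compute $\Theta_++\Theta_-$, note that by \eqref{eq:g}
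\[
g(\kappa w)-\log|2\kappa w|=\frac1{2\pi}\int_0^\pi\log\Big|1-\frac{\cos^2\vartheta}{(\beta\kappa)^2(x+1/\beta)^2}\Big|\,d\vartheta .
\]
For complex $x_0,x_1$ one has $\int_{\mathbb R}\log|1-x_1^2/(x-x_0)^2|\,dx=2\pi(|\Im x_1|-|\Im x_0|)_+$. Hence
\[
\Theta_++\Theta_-=y_0\int_0^\pi\Big(\frac{|\cos\vartheta|}t-1\Big)_+d\vartheta=2I_2 .
\]

Let $e^\pm$ be the unit vectors along $\mathbf f^\pm_{s_*}$. Split $\Pi=\Pi_1\Pi_0$ with $\Pi_0=T_{s_*-1}\cdots T_1$. Up to factors $e^{o(M)}$, we have shown that
\[
|\det(e^+,e^-)|\le e^{-2MI_2},\quad \|\Pi_1e^+\|\le e^{-MI_1},\quad \|\Pi_0^{-1}e^-\|\le e^{-MI_0},\quad \|\Pi_j\|\le e^{MI_j}.
\]
Decomposing $e^-$ along $e^+$ and its orthogonal complement gives $\|\Pi_1e^-\|\le e^{-MI_1}+e^{M(I_1-2I_2)}$. For a unit vector $v$, the component of $\Pi_0v$ along $e^-$ is at most $e^{MI_0}$. Its orthogonal component has length $|\det(\Pi_0^{-1}e^-,v)|\le e^{-MI_0}$. Therefore
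\[
\|\Pi\|\le e^{o(M)}\big(e^{M(I_0-I_1)}+e^{M(I_0+I_1-2I_2)}+e^{M(I_1-I_0)}\big)\le e^{MU+o(M)}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:quad}
Consider the quadratic grid with $\gamma$ and $\nu$ fixed and $0<\theta<\pi/2$. Write the eigenvalues of $-L_h$ as $4\kappa_j^2/h^2$ with $\kappa_j\in\Sigma$. As $n\to\infty$, the normalized counting measure of the $\kappa_j$ converges weakly to the measure on $[0,1]\cup\mathcal Y$ whose density with respect to arc length is
\[
\frac1{1+\nu}\,\frac{2}{\pi\sqrt{1-\kappa^2}}\quad\text{on }(0,1),\qquad
\frac{\nu}{1+\nu}\,\frac{2}{\pi|\beta\kappa^2|}\times\begin{cases}\big|\sqrt{1-\kappa^2}\big|&\text{on }\mathcal Y_0,\\[2pt] \big|\sqrt{1-\gamma^2\kappa^2}\big|&\text{on }\mathcal Y_1,\\[2pt] \big|\sqrt{1-\kappa^2}-\sqrt{1-\gamma^2\kappa^2}\big|&\text{on }\mathcal Y_2.\end{cases}
\]
In particular each arc carries a positive fraction of the eigenvalues, and the support contains the closed loop $[0,1]\cup\mathcal Y_0\cup\mathcal Y_2$.
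\end{thm}
\begin{proof}
We use the compactness theorem for subharmonic functions \cite[Theorem 4.1.9]{H83}. It concerns a sequence of subharmonic functions on a connected open set that is locally uniformly bounded above. Either the sequence tends to $-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function. The limit is everywhere at least the upper limit of the subsequence, with equality almost everywhere.

Let $\Omega$ be the complement of $\mathcal Y\cup(-\mathcal Y)$ in the Riemann sphere. By Lemma~\ref{lem:tree} it is connected and simply connected, and it omits $0$ and $\pm1$. So $\chi+\chi^{-1}=2\kappa$ has a single-valued solution on $\Omega$ with $\chi\sim2\kappa$ at infinity.

The determinant $\mathcal P$ equals $v_{2N}$, where $v_0=0$, $v_1=1$ and $v_{s+1}=2\kappa d_sv_s-v_{s-1}$. For $s\le2n$ we have $v_s=(\chi^s-\chi^{-s})/(\chi-\chi^{-1})$. With \eqref{eq:dquad} this gives
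\begin{equation}\label{eq:jost}
\mathcal P=\frac{\chi^{2n}B_+-\chi^{-2n}B_-}{\chi-\chi^{-1}},\qquad B_\pm=\Big(\chi^{\pm1}+\frac{\beta\kappa}M\Big)\Pi_{11}+\Pi_{12}.
\end{equation}
The functions $\kappa^{-M}B_\pm$ are holomorphic on $\Omega$. Their values at infinity are
\[
\Big(2+\frac\beta M\Big)\prod_{s=1}^{M-1}2w_s\qquad\text{and}\qquad\frac\beta M\prod_{s=1}^{M-1}2w_s .
\]
The factor $\beta/M$ comes from the jump of $z''$ at the start of the layer. What matters is that it is not exponentially small.

The function $U-\log|\kappa|$ is harmonic on $\Omega$, with value $\int_0^1\log|2w|$ at infinity. Hence $u_M^\pm=M^{-1}\log|B_\pm|-U$ is subharmonic on $\Omega$ and locally uniformly bounded above, and $u_M^\pm(\infty)\to0$. By Lemma~\ref{lem:transfer}, its upper limit is at most $0$. So every subsequential limit is nonpositive and vanishes at the interior point $\infty$. By the maximum principle it vanishes identically. Thus $M^{-1}\log|B_\pm|\to U$ locally in measure, for both signs.

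We have $\big|\log|\chi|\big|=g(\kappa)>0$ outside $[-1,1]$. So one of the two terms in \eqref{eq:jost} dominates, and
\[
\frac1{2N}\log|\mathcal P|\to\frac{g+\nu U}{1+\nu}
\]
locally in measure. By the compactness theorem the convergence holds in $L^1_{\rm loc}(\mathbb C)$. By \eqref{eq:pencil} the zeros of $\mathcal P$ are $0$ and the $\pm\kappa_j$. Their normalized counting measure therefore converges to $\triangle(g+\nu U)/(2\pi(1+\nu))$. This measure has no atoms, because its potential is continuous.

The measure $\triangle g/(2\pi)$ is the arcsine law on $[-1,1]$. By \eqref{eq:U}, the normal derivative of $U$ jumps by $2|\nabla V_0|$, $2|\nabla V_1|$ and $2|\nabla(V_0-V_1)|$ across $\mathcal Y_0$, $\mathcal Y_1$ and $\mathcal Y_2$. Inserting \eqref{eq:grad} and identifying $\kappa$ with $-\kappa$ gives the stated densities.
\end{proof}

\begin{rem}[Spectrum of smoother transformations]
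The map $\kappa\mapsto4\kappa^2$ is injective on $\overline\Sigma$, so the limiting distribution for $-h^2L_h$ has a support of the same shape. The layer branch splits a second time at $4\kappa_*^2$. One part ends at $4/\gamma^2$, and the other returns to the end point $4$ of the interior branch. The pitchfork reported for smoother stretchings in \cite[Remark 2]{RVZ10} therefore does not describe the quadratic layer on fine grids.
\end{rem}

\section{Conclusions and outlook}\label{sec:concl}
For a linear ECS layer with angle at most $\pi/4$, and $|\gamma|=1$ or $\Re\gamma=1$, the bounding triangle is valid on all grids. For any fixed linear layer with angle in $(0,\pi/2)$ and small $h$, the pitchfork has a tail of $\rho_b/\pi+O(1)$ eigenvalues, two explicit branches and a junction with a bounded number of eigenvalues. The conjectured enclosure holds with a thin strip up to the branch point and not beyond it. A quadratic layer has a different limiting spectrum, which contains a loop.

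Some questions remain. For $|\gamma|=1$ and $\pi/4<\theta<\pi/3$ we have not decided whether the triangle is valid on every grid. Theorem~\ref{thm:quad} concerns the distribution of the eigenvalues and does not exclude $o(n)$ outliers in $\Sigma$. It uses that the entries $d_s$ in the layer form an arithmetic progression, so it does not cover stretchings of higher degree. Finally, the matrices are not normal, and the enclosures alone do not give convergence bounds for Krylov methods.

\begin{thebibliography}{99}
\bibitem{S79} B.~Simon. The definition of molecular resonance curves by the method of exterior complex scaling. \emph{Physics Letters A}, 71:211, 1979.
\bibitem{CW94} W.~C. Chew and W.~H. Weedon. A 3D perfectly matched medium from modified Maxwell's equations with stretched coordinates. \emph{Microwave and Optical Technology Letters}, 7:599--604, 1994.
\bibitem{B94} J.-P. B\'erenger. A perfectly matched layer for the absorption of electromagnetic waves. \emph{Journal of Computational Physics}, 114:185--200, 1994.
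\bibitem{RVZ10} B.~Reps, W.~Vanroose, and H.~bin Zubair. On the indefinite Helmholtz equation: complex stretched absorbing boundary layers, iterative analysis, and preconditioning. arXiv:0912.0180.
\bibitem{RV11} B.~Reps and W.~Vanroose. Analyzing the wave number dependency of the convergence rate of a multigrid preconditioned Krylov method for the Helmholtz equation with an absorbing layer. arXiv:1105.3047.
\bibitem{RVZ12} B.~Reps, W.~Vanroose, and H.~bin Zubair. GMRES-based multigrid for the complex scaled preconditioner for the indefinite Helmholtz equation. arXiv:1012.5379.
\bibitem{BKW75} S.~Beraha, J.~Kahane, and N.~J. Weiss. Limits of zeros of recursively defined polynomials. \emph{Proceedings of the National Academy of Sciences USA}, 72:4209, 1975.
\bibitem{DL13} E.~B. Davies and M.~Levitin. Spectra of a class of non-self-adjoint matrices. arXiv:1311.6741.
\bibitem{Sh03} A.~A. Shkalikov. Spectral portraits of the Orr--Sommerfeld operator with large Reynolds numbers. arXiv:math-ph/0304030.
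\bibitem{BS19} P.~Blaschke and F.~\v{S}tampach. The asymptotic zero distribution of Lommel polynomials as polynomials of the order with a variable complex argument. arXiv:1910.02271.
\bibitem{Sh26} B.~Shapiro. The enigma of locally Toeplitz matrices. I. Discrete Schr\"odinger operators with complex potential. arXiv:2611.09301.
\bibitem{SW38} G.~H. Shortley and R.~Weller. Numerical solution of Laplace's equation. \emph{Journal of Applied Physics}, 9:334--348, 1938.
\bibitem{W44} G.~N. Watson. \emph{A Treatise on the Theory of Bessel Functions}. Cambridge University Press, second edition, 1944.
\bibitem{H83} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators I}. Springer, 1983.
\end{thebibliography}
\end{document}
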